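\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{thm}{Theorem}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Proof of Global Convergence of MM Learning in Non-Concave Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Games between agents with prospect theoretic preferences often have potentials that are not concave. Krishnan K.S., Malfoy, Le Cadre and Bu\v si\'c showed that, under a proximal Polyak--\L{}ojasiewicz (P\L{}) inequality, minorization-maximization (MM) learning still converges linearly to a potential maximizing Nash equilibrium. This note gives a simpler proof of their theorem, with the same hypotheses and the same rate. The proof evaluates the minorizer at two points. A damped projected gradient step shows that the optimality gap contracts, and the midpoint of two consecutive iterates bounds the distance between them. No auxiliary lemma is needed, nor any first order optimality condition for the MM step. The same two evaluations also handle inexact steps.
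\end{abstract}

\section{Introduction}
People who decide under risk tend to judge an outcome as a gain or a loss relative to a reference point. Prospect theory (PT)~\cite{kt} describes this with an S-shaped value function. When such agents play a potential game, the potential is typically not concave, and a learning algorithm may stop short of its maximum.

Krishnan K.S., Malfoy, Le Cadre and Bu\v si\'c~\cite[Theorem~2]{source} proved that this does not happen to minorization-maximization (MM) learning if the potential satisfies a proximal Polyak--\L{}ojasiewicz (P\L{}) inequality. Their theorem has two conclusions: the optimality gap decays at an explicit geometric rate, and the strategies converge to a single maximizer of the potential, even when there are many.

In this note, we obtain each conclusion from one evaluation of the minorizer. The main observation is that an MM step is short for a reason unrelated to its optimality. The minorizer never exceeds the maximum of the potential, so it has little room to rise once the gap is small. After a long step that does not decrease it, strong concavity would force it above this ceiling at the midpoint.

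\subsection{Literature Review}
MM learning for PT games was studied for concave potentials in~\cite{earlier} and for non-concave ones in~\cite{source}. We know of no other proof of the theorem of~\cite{source} as stated there. Linear convergence under the P\L{} inequality goes back to~\cite{polyak63}. The proximal version is due to Karimi, Nutini and Schmidt~\cite[Theorem~5]{kns}, whose argument is the basis of the rate in~\cite{source}. That result concerns function values along the proximal gradient method, with the same constant in the step size and in the P\L{} inequality. Different constants are compared by a monotonicity lemma, found in the appendix of~\cite{kns} and in~\cite[Lemma~1]{source}. Sharp rates for gradient and proximal gradient steps, under related P\L{} conditions, are given in~\cite{ck}.

Convergence of MM iterates is usually derived from a \emph{sufficient increase inequality}, which bounds the squared length of a step by the improvement that it achieves. This is the route of~\cite{source}, and of the analyses based on the \L{}ojasiewicz inequality in~\cite{bp} and~\cite[Proposition~2.12]{lange}. Our proof does not pass through this inequality.

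The two devices that we use are classical. Surrogates are tested at a gradient step in~\cite[Propositions~2.8 and~2.10]{lange}, for unconstrained problems, and on a segment leading to an optimum in~\cite{nesterov,mairal}, for convex problems. Bounding a distance by a value at the midpoint is the standard argument for the existence of projections in Hilbert space, and for the convergence of minimizing sequences of a strongly convex function (see~\cite{polyak66}). Here it is applied to a function that changes at every iteration, with the maximum of the potential as a common bound.

This note makes two contributions.
\begin{enumerate}
\item We combine these devices into a self-contained proof of~\cite[Theorem~2]{source}, consisting of two displayed estimates and a geometric series.
\item We show that both estimates hold for an arbitrary feasible sequence, with one added term each. This recovers the error bound of~\cite[Theorem~3]{source}, and gives a condition under which inexact iterates converge to a single equilibrium.
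\end{enumerate}

\section{Game Model}
We recall the setting of~\cite{source}. Each agent $i=1,\dots,N$ picks $x_i$ in a non empty compact interval $\X_i$. At a joint strategy $\x\in\X\triangleq\prod_i\X_i$, it receives
\begin{align*}
J_i(\x)\triangleq a_i\J(\x)+\mathbb E_\sigma[V_i\circ\mathcal R_i(x_i,\xi)].
\end{align*}
Here $a_i>0$, $\J$ is a benefit shared by all agents, $V_i$ is a PT value function, and $\mathcal R_i$ is a reward that depends on a finitely valued random variable $\xi$. The expectation is taken with PT decision weights $\sigma$. All functions are continuously differentiable.

\subsection*{Potential Structure}
A unilateral deviation by agent $i$ changes $J_i$ by $a_i$ times the change in
\begin{align*}
\Phi(\x)\triangleq\J(\x)+\sum_{j=1}^N\frac{1}{a_j}\mathbb E_\sigma[V_j\circ\mathcal R_j(x_j,\xi)],
\end{align*}
so $\Phi$ is a weighted potential~\cite{ms}. At a maximizer of $\Phi$ no agent gains by deviating, and we call such a point a \emph{potential maximizing Nash equilibrium}. Write $\Phi^*\triangleq\max_\X\Phi$, and let $g\triangleq\Phi^*-\Phi\ge0$ be the optimality gap. The only features of the model used below are that $\X$ is convex and compact and that $\Phi$ is differentiable.

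\begin{asu}[Proximal P\L{} Inequality]\label{asu:PL}
For some $\mu,\bar L>0$, we have $\frac12\mathcal D_{\bar L}(\x)\ge\mu g(\x)$ at every $\x\in\X$, where
\begin{align}\label{eqn:D}
\mathcal D_{\bar L}(\x)\triangleq2\bar L\max_{\y\in\X}\left(\langle\nabla\Phi(\x),\y-\x\rangle-\frac{\bar L}{2}\|\y-\x\|^2\right).
\end{align}
\end{asu}

\section{Convergence under the Proximal P\L{} Inequality}
\begin{defn}[MM Learning]
A minorizer at $\y\in\X$ is a function $\phi(\cdot|\y)$ with $\phi(\cdot|\y)\le\Phi$ on $\X$ and $\phi(\y|\y)=\Phi(\y)$. MM learning starts from any $\x(0)\in\X$, and takes $\x(k+1)$ to be a maximizer of $\phi(\cdot|\x(k))$ over $\X$.
\end{defn}

\begin{asu}\label{asu:minorizer}
There are $\beta,B>0$ such that each $\phi(\cdot|\y)$, $\y\in\X$, is differentiable and $\beta$-strongly concave, has a $B$-Lipschitz gradient, and satisfies the tangency condition $\nabla\phi(\y|\y)=\nabla\Phi(\y)$.
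\end{asu}

As usual, a function $f$ is $\beta$-strongly concave if $f+\frac\beta2\|\cdot\|^2$ is concave. We need this definition only at midpoints, where it reads\footnote{If strong concavity is defined instead by $f(\z)\le f(\mathbf m)+\langle\nabla f(\mathbf m),\z-\mathbf m\rangle-\frac\beta2\|\z-\mathbf m\|^2$, take $\mathbf m=(\uv+\w)/2$ and average the cases $\z=\uv$ and $\z=\w$.}
\begin{align}\label{eqn:sc}
f\left(\frac{\uv+\w}{2}\right)\ge\frac{f(\uv)+f(\w)}{2}+\frac\beta8\|\uv-\w\|^2.
\end{align}

\begin{thm}[{\cite[Theorem~2]{source}}]\label{thm:main}
Let Assumptions~\ref{asu:PL} and~\ref{asu:minorizer} hold, and put $\tilde L\triangleq\max(B,\bar L)$. Then the MM iterates $\x(k)$ converge to a potential maximizing Nash equilibrium, and for all $k\ge0$,
\begin{align}\label{eqn:rate}
g(\x(k))\le\left(1-\frac{\mu}{\tilde L}\right)^kg(\x(0)).
\end{align}
\end{thm}

\begin{proof}
Fix $k$, and write $\x=\x(k)$, $\x^+=\x(k+1)$ and $\phi=\phi(\cdot|\x)$. Let $\y=\x+\dv$ attain the maximum in~\eqref{eqn:D}, and let $t=\bar L/\tilde L\le1$, so that $\x+t\dv\in\X$. By tangency and the Lipschitz bound, the slope of $s\mapsto\phi(\x+s\dv)$ on $[0,t]$ is at least $\langle\nabla\Phi(\x),\dv\rangle-\tilde Ls\|\dv\|^2$. Since $\Phi(\x^+)\ge\phi(\x^+)\ge\phi(\x+t\dv)$ and $\Phi(\x)=\phi(\x)$, integrating this slope gives
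\begin{align}\label{eqn:gap}
g(\x)-g(\x^+)\ge t\left(\langle\nabla\Phi(\x),\dv\rangle-\frac{\bar L}{2}\|\dv\|^2\right)=\frac{\mathcal D_{\bar L}(\x)}{2\tilde L}\ge\frac{\mu}{\tilde L}\,g(\x).
\end{align}
Next, $\phi$ is at most $\Phi^*$ on $\X$, and at least $\Phi(\x)$ at both $\x$ and $\x^+$. Hence, by~\eqref{eqn:sc},
\begin{align}\label{eqn:step}
\Phi^*\ge\phi\left(\frac{\x+\x^+}{2}\right)\ge\Phi(\x)+\frac\beta8\|\x^+-\x\|^2.
\end{align}
Iterating~\eqref{eqn:gap} gives~\eqref{eqn:rate}; if $\mu>\tilde L$, it forces every gap to be zero. By~\eqref{eqn:step}, the $k$th step has length at most $\sqrt{8g(\x(k))/\beta}$, which is summable by~\eqref{eqn:rate}. So $\x(k)$ converges in $\X$, and the limit has zero gap by continuity.
\end{proof}

\subsection{Comparison with the original proof}
Before summing the same geometric series, the proof in~\cite{source} goes through the following steps.
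\begin{enumerate}
\item It writes the first order optimality condition of the constrained MM step, a variational inequality for $\nabla\phi(\x^+)$.
\item It combines this with the gradient form of strong concavity, to get the sufficient increase inequality $\frac\beta2\|\x^+-\x\|^2\le g(\x)-g(\x^+)$.
\item It bounds $\phi$ from below by a second, quadratic minorizer, and maximizes that over $\X$. This produces $\mathcal D_{\tilde L}$, the quantity~\eqref{eqn:D} with $\tilde L$ in place of $\bar L$.
\item It returns to $\mathcal D_{\bar L}$ through a separate lemma, stating that $\mathcal D_L$ is monotone in $L$.
\end{enumerate}

Steps 1 and 2 prove more than is needed, as the term $g(\x^+)$ is later discarded. They are replaced by~\eqref{eqn:step}, which involves no derivative and uses nothing about $\x^+\in\X$ except $\phi(\x^+)\ge\phi(\x)$. It holds even when there is no increase at all: for $\Phi(x)=\phi(x)=-\frac\beta2x^2$ on $[-1,1]$ and $x^+=-x$, it is an equality. The resulting bound on the step length is twice that of~\cite{source}, but this constant does not appear in the theorem.

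Steps 3 and 4 are replaced by~\eqref{eqn:gap}. The integration is the usual one behind the descent lemma, and the factor $t$ is the dilation that underlies~\cite[Lemma~1]{source}. The saving is that both are needed only along the one direction that Assumption~\ref{asu:PL} supplies. Stopping at $s=t$ produces exactly the expression in that assumption, so neither a second maximization problem nor the family $(\mathcal D_L)_{L>0}$ has to be introduced.

\section{Convergence with Inexact Maximization}
Since the proof compares only values of the minorizer, it extends directly to inexact steps. For any sequence $(\x(k))$ in $\X$, define the shortfall of step $k$ by
\begin{align*}
\delta_k\triangleq\max_{\z\in\X}\phi(\z|\x(k))-\phi(\x(k+1)|\x(k)).
\end{align*}
Write $g_k\triangleq g(\x(k))$ and $\rho\triangleq1-\mu/\tilde L$. In this section we take $\Phi$ to be non constant. Then~\eqref{eqn:gap}, applied to an exact step from a point with positive gap, shows that $0\le\rho<1$.

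\begin{thm}[MM with shortfalls]\label{thm:inexact}
Under Assumptions~\ref{asu:PL} and~\ref{asu:minorizer}, every sequence in $\X$ satisfies
\begin{align}\label{eqn:inexact}
g_{k+1}\le\rho g_k+\delta_k,\qquad\frac\beta8\|\x(k+1)-\x(k)\|^2\le g_k+\frac{\delta_k}{2}.
\end{align}
If $\sum_k\sqrt{\delta_k}<\infty$, the sequence converges to a potential maximizing Nash equilibrium.
\end{thm}

\begin{proof}
In the notation of the previous proof, $\phi(\x^+)\ge\phi(\z)-\delta_k$ for all $\z\in\X$. Using this with $\z=\x+t\dv$ in~\eqref{eqn:gap}, and with $\z=\x$ in~\eqref{eqn:step}, gives~\eqref{eqn:inexact}. In particular, $\sqrt{g_{k+1}}\le\sqrt\rho\sqrt{g_k}+\sqrt{\delta_k}$. Summing over $k<n$,
\begin{align*}
(1-\sqrt\rho)\sum_{k=0}^n\sqrt{g_k}\le\sqrt{g_0}+\sum_{k=0}^{\infty}\sqrt{\delta_k}.
\end{align*}
If the right side is finite, then $g_k\to0$, and the step lengths are summable by~\eqref{eqn:inexact}. The sequence therefore converges to a point of $\X$ with zero gap.
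\end{proof}

The summability condition is the one familiar from inexact proximal gradient methods for convex problems~\cite{slb}. To recover the error model of~\cite{source}, suppose that $\x(0)$ is fixed and that $\x(k+1)\in\X$ differs from the exact maximizer by a random error $\mathbf e_k$ with $\mathbb E\|\mathbf e_k\|^2\le\varepsilon_k^2$. Let $G$ bound the norm of the gradient of each minorizer at its maximizer. Integrating along $\mathbf e_k$ gives $\delta_k\le G\|\mathbf e_k\|+\frac B2\|\mathbf e_k\|^2$, so that~\eqref{eqn:inexact} yields
\begin{align*}
\mathbb E\,g_k\le\rho^kg_0+\sum_{j=0}^{k-1}\rho^{k-1-j}\left(G\varepsilon_j+\frac B2\varepsilon_j^2\right),
\end{align*}
which is the bound of~\cite[Theorem~3]{source}. If $\varepsilon_k$ decays geometrically, then $\mathbb E\sum_k\sqrt{\delta_k}\le\sum_k\sqrt{\mathbb E\,\delta_k}<\infty$. In that case the iterates converge almost surely, whether or not the maximizer of $\Phi$ is unique.

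\section{Conclusion}
We gave a direct proof of the global convergence theorem of~\cite{source}, with its hypotheses and rate unchanged. One value of the minorizer shows that the gap contracts, and a second shows that the gap controls the step length. Neither estimate relies on the first order condition at the new iterate, so both remain available when the maximization is only approximate.

\end{document}
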